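# Alternating-Diffusion at Zero Bandwidth: A Dimension Threshold for Indirect Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating-diffusion extracts the variable common to two sensors by multiplying their Markov matrices. If the self-affinities are removed and the bandwidth is sent to zero on a fixed data set, the product becomes a deterministic map: go to the nearest neighbor in Sensor 1, and then to the nearest neighbor in Sensor 2. We ask whether this map still diffuses. We consider a Poisson sample of mean size $n$, with closed manifolds, smooth sensors, smooth positive densities, and conditionally independent sensor-specific variables. Let $d$ be the dimension of the common variable, and let $p\ge q$, with $p\ge1$, be the dimensions of the sensor-specific variables. We show that, on the scale of $n^{2/(d+p)}$ iterations, the orbits converge to an explicit diffusion on the common manifold *if and only if* $p\ge3$ and $d+p\ge5$. In that case, the orbits in a single data set yield a diffusion distance on the common variable. In all dimensions, we determine the order of the time at which an orbit closes.

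Keywords: *Common Variable, Alternating-Diffusion, Nearest Neighbors, Random Mappings.*

## 1 Introduction

When two sensors record one phenomenon, each also records effects that the other does not see. Lederman and Talmon [1] remove these effects by a random walk on the samples, whose steps are taken in the two sensors in turn. They motivate the method through *indirect nearest neighbors*, which are the neighbors in one sensor of the neighbors in the other. For noisy data, they suggest setting the diagonals of the affinity matrices to zero.

With zero diagonals, the method has a nontrivial limit as the bandwidth tends to zero on a fixed data set. Each sample then has exactly one indirect nearest neighbor, and the walk is no longer random. With a single sensor, such a walk is caught in a pair of mutual nearest neighbors [2]. In this paper, we ask what happens with two sensors. To our knowledge, this question has not been considered.

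Earlier asymptotic analyses of alternating-diffusion treat integral operators [3], or matrices that average over many neighbors and approximate such operators [4]. For one sensor, the spectral theory of nearest neighbor graphs in [5] uses a growing number of neighbors, and order $\log n$ neighbors are needed for connectivity in the plane [6]. Sparser graphs have been studied through random choices of neighbors [7] and through homogenization above the percolation threshold [8]. In these works a walker has a choice of moves, whereas here it has none.

The closest models come from other fields. An orbit of a uniformly random mapping closes after about $\sqrt n$ steps [9], but it has no geometry. "Tourist walks" [10] follow nearest neighbors in a single metric, and use memory to delay trapping. In the Lorentz gas, a deterministic path among Poisson scatterers is compared with a memoryless process [11, 12], and we borrow this comparison. A new difficulty is that our orbit can meet its past, retrace it backwards, and escape.

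The main contribution of this paper is a sharp answer under the assumptions of Section 1.1. On the scale of $n^{2/(d+p)}$ iterations, there are three regimes.

- If $p\ge3$ and $d+p\ge5$, the common variable along an orbit converges to a diffusion.
- If $(d,p)=(1,3)$, or if $p=2$ and $d\ge3$, the orbit closes on exactly this time scale.
- In the remaining cases, the orbit closes before the common variable has moved a macroscopic distance.

Thus, the variables that the method is designed to discard can replace the randomness of the kernel, provided that there are enough of them.

The remainder of this section states the model and an example. Section 2 collects notation and standard results. Section 3 describes the algorithm, and Section 4 contains the theorems and their proofs. Sections 5 and 6 discuss implementation and examples, and Section 7 concludes. Two random walk estimates are proved in Appendix A.

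### 1.1 Problem formulation

Let $\mathcal X,\mathcal Y,\mathcal Z$ be compact connected smooth manifolds without boundary, of dimensions $d\ge1$, $p\ge1$ and $q\ge0$. We label the sensors so that $p\ge q$. As in [1], the hidden state $\omega=(x,y,z)\in\Omega=\mathcal X\times\mathcal Y\times\mathcal Z$ has density

$$\pi(x,y,z)=\pi_x(x)\,\pi_{y|x}(y|x)\,\pi_{z|x}(z|x),\tag{1}$$

and the sensors record $g(x,y)$ and $h(x,z)$. We assume that $\pi$ is smooth and positive, and that $g$ and $h$ are smooth embeddings in Euclidean spaces. The observable distances are

$$\rho_1(\omega,\omega')=\|g(x,y)-g(x',y')\|,\qquad \rho_2(\omega,\omega')=\|h(x,z)-h(x',z')\|.$$

The samples form a Poisson process $\mathcal P$ of intensity $n\pi$. Samples of fixed size are discussed in Section 5.

For a sample $\omega$, let $\nu_\sigma(\omega)$ be the nearest other sample in the distance $\rho_\sigma$. The *indirect nearest neighbor map* is

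$$F=\nu_2\circ\nu_1.\tag{2}$$

Our goal is to describe the common variable along the orbits of $F$.

### 1.2 Illustrative toy problem

In the toy problem of [1], two cameras photograph a rotating bulldog, and each camera also sees one rotating figure of its own. We idealize the angles as independent random variables and the images as smooth embeddings, so that $d=p=q=1$.

Start from a pair of snapshots, pass to the most similar pair according to Camera 1, then according to Camera 2, and continue. Our results show that the sequence repeats after about $n^{1/3}$ steps, and that the bulldog turns by only $O(n^{-1/3})$.

Now place more independently rotating figures in front of Camera 1. When it has four figures of its own, the angle of the bulldog converges to a diffusion on the circle. Three figures are not enough.

## 2 Preliminaries

### 2.1 Notation

We write

$$D_1=d+p,\quad D_2=d+q,\quad r_\sigma=n^{-1/D_\sigma},\quad r=r_1\ge r_2,\quad N=nr^d=r^{-p},\quad \lambda=\lceil\log^2n\rceil .$$

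Here $r_\sigma$ is the typical nearest neighbor distance in Sensor $\sigma$. About $N$ samples have their common variable within $r$ of a given value.

We fix Riemannian metrics on $\mathcal X,\mathcal Y,\mathcal Z$. The constants $c,C>0$ depend only on the model and may change from line to line. We always take $n$ to be large. As in [1], $\mathbb E_{y|x}$ denotes integration against $\pi_{y|x}$.

Let $B_\sigma(\omega,R)=\{\omega'\in\Omega:\rho_\sigma(\omega,\omega')\le R\}$. We have $\operatorname{dist}(x,x')\le C\rho_\sigma(\omega,\omega')$ and, for $R,R'\le1$,

$$cR^{D_\sigma}\le\pi(B_\sigma(\omega,R))\le CR^{D_\sigma},\qquad \pi\big(B_1(\omega,R)\cap B_2(\omega',R')\big)\le CR^p(R')^{D_2}.\tag{3}$$

The last bound follows by integrating over $y$ first.

### 2.2 Poisson samples and diffusion limits

We use three standard facts.

**(P1)** Given the point of a Poisson process nearest to a fixed location, the process outside the corresponding ball is Poisson with the same intensity. The same holds given that a fixed ball is empty.

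**(P2)** The Mecke formula [13, Theorem 4.4]: the expected sum of a functional over ordered $j$-tuples of distinct samples is $n^j$ times its expectation at $j$ independent points of law $\pi$ that have been added to $\mathcal P$.

**(P3)** Let $\mathcal L$ be a second order elliptic operator on $\mathcal X$ with smooth coefficients and $\mathcal L1=0$. Suppose that $\epsilon_n\to0$, and that Markov kernels $Q_n$ satisfy $(Q_n\phi-\phi)/\epsilon_n\to\mathcal L\phi$ uniformly for every smooth $\phi$. If the initial states converge in probability to $x$, then the chains with steps of duration $\epsilon_n$ converge in law to the diffusion generated by $\mathcal L$ and started at $x$ [14, Theorems 1.6.5 and 4.2.6].

## 3 Algorithm

### 3.1 Description of the algorithm

The matrix $\mathbf K^{(\sigma)}$ of [1] is obtained by normalizing the columns of $W_{ij}=\exp(-\rho_\sigma(\omega^i,\omega^j)^2/\varepsilon)$, where $\omega^1,\omega^2,\dots$ are the samples. If $W_{jj}$ is replaced by $0$ and $\varepsilon\to0$, then column $j$ tends to the unit vector at $\nu_\sigma(\omega^j)$. Therefore $\mathbf K^{(2)}\mathbf K^{(1)}$ tends to the matrix of the map $F$.

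In this limit a delta function remains a delta function. To define a distance, we propagate a small cloud of samples and compare the results in a kernel seminorm.

**Algorithm 1** Alternating-diffusion at zero bandwidth

**Input:** aligned measurements, a number of rounds $m$, a radius $\delta$, a continuous positive semidefinite kernel $M$ on Sensor 1 measurements, and the Sensor 1 measurements of two states $\omega,\omega'$.

**Output:** a distance $d_m(\omega,\omega')$.

1. Find one nearest neighbor of each sample in each sensor, and form $F^m$.
2. Apply $F^m$ to the samples in $B_1(\omega,\delta)$. Let $v$ be the empirical distribution of the resulting Sensor 1 measurements. Define $v'$ from $\omega'$ in the same way.
3. Return $d_m(\omega,\omega')=\|v-v'\|_M$, where $\|\mu\|_M^2=\iint M\,d\mu\,d\mu$.

The parameters $\delta$ and $M$ play no part in the propagation.

### 3.2 Intuitive interpretation

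The following description is heuristic. A step in one sensor ignores the variable specific to the other. The next search therefore usually takes place in an unexplored part of the data, and the common variable performs a random walk with steps of size $r$. It needs $r^{-2}$ rounds to cross $\mathcal X$.

After $j$ steps, this walk is within $r$ of its starting point with probability about

$$\gamma(j)=j^{-d/2}+r^d .$$

The orbit then lands on its old sample with probability about $1/N$. The expected number of such returns in $k$ steps is about

$$\beta(k)=\frac kN\sum_{j=1}^k\gamma(j).$$

This reaches order one when $k$ is of order

$$a_n=\min(\sqrt n,\,b_n),\qquad b_n=\begin{cases}N^{2/3},&d=1,\\ N/\log N,&d=2,\\ N,&d\ge3.\end{cases}\tag{4}$$

The three regimes come from comparing $a_n$ with $r^{-2}$.

## 4 Analysis

### 4.1 The observable orbit and the hidden free chain

We add a starting point $\omega_0\in\Omega$ to the sample. By (P2), this describes the orbit of a typical sample. Let $\sigma(t)=1$ for even $t$ and $\sigma(t)=2$ for odd $t$, and put

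$$\omega_{t+1}=\nu_{\sigma(t)}(\omega_t),\quad R_t=\rho_{\sigma(t)}(\omega_t,\omega_{t+1}),\quad B_t=B_{\sigma(t)}(\omega_t,R_t),\quad E_t=\bigcup_{s<t}B_s .$$

Thus $\omega_{2m}=F^m(\omega_0)$. We write $\omega_t=(x_t,y_t,z_t)$, and call $\omega_t$ *new* if it has not been visited before. The *closing time* is

$$\tau=\min\{t:\ \omega_t=\omega_s\text{ for some }s<t\text{ of the same parity as }t\}.\tag{5}$$

From time $\tau$ on, the orbit is periodic and visits no new samples.

By (P1) and induction, given $\omega_0,\dots,\omega_t$, the unvisited samples form a Poisson process of intensity $n\pi$ outside the explored set $E_t$. We may therefore generate the orbit from independent copies $\Pi_0,\Pi_1,\dots$ of $\mathcal P$. The point $\omega_{t+1}$ is the nearest to $\omega_t$, in Sensor $\sigma(t)$, among

$$(\Pi_t\setminus E_t)\ \cup\ \big(\{\omega_0,\dots,\omega_t\}\setminus\{\omega_t\}\big).\tag{6}$$

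Let $\mathcal F_t$ be generated by $\Pi_0,\dots,\Pi_{t-1}$. Step $t$ is *free* if $\omega_{t+1}$ is the point of $\Pi_t$ nearest to $\omega_t$. The hidden *free chain* $\tilde\omega_t$ is the Markov chain that starts at $\omega_0$ and always moves to the nearest point of $\Pi_t$.

By (3) and (P2), the probability that any nearest neighbor distance in Sensor $\sigma$ exceeds $\lambda r_\sigma$ is at most $Cne^{-c\lambda}$. The same bound holds for the first $n$ searches in the processes $\Pi_t$. We stop all processes at such a long step, and do not mention this again. All counts below are polynomially bounded, so the resulting errors are smaller than any power of $n^{-1}$. At the remaining distances, ties have probability zero.

### 4.2 Properties of the free chain

Give $\mathcal M_1=\mathcal X\times\mathcal Y$ and $\mathcal M_2=\mathcal X\times\mathcal Z$ the Riemannian metrics induced by $g$ and $h$. Let $f_\sigma$ be the marginal density of $\pi$ with respect to the volume of $\mathcal M_\sigma$, and let $\kappa_D$ be the volume of the unit ball in $\mathbb R^D$. Define

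$$\mathcal A_\sigma\phi=\frac{\Gamma(1+2/D_\sigma)}{2D_\sigma\,(\kappa_{D_\sigma}f_\sigma)^{2/D_\sigma}}\Big(\Delta_{\mathcal M_\sigma}\phi+2\langle\nabla\log f_\sigma,\nabla\phi\rangle\Big).$$

A function $\phi$ on $\mathcal X$ is also a function on each $\mathcal M_\sigma$. The hidden *effective generator* is

$$\mathcal L\phi=\mathbb E_{y|x}(\mathcal A_1\phi)+\mathbf 1_{\{p=q\}}\,\mathbb E_{z|x}(\mathcal A_2\phi).\tag{7}$$

It is elliptic and has smooth coefficients. We denote the law of its diffusion by $\mathbf P_x$, and the transition probabilities by $P_\theta(x,\cdot)$.

A free step in Sensor $\sigma$ moves from $u\in\mathcal M_\sigma$ to $u'$ with density

$$k_\sigma(u,u')=n\exp\big(-n\pi(B_\sigma(u,\rho_\sigma(u,u')))\big)$$

relative to the marginal of $\pi$. By (1), the remaining coordinate is drawn afresh from its conditional law given $x'$. Consequently, after the first step, $\tilde x_t$ is itself a Markov chain. Its transition densities relative to $\pi_x$ alternate between

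$$Q_1=\mathbb E_{y|x}\mathbb E_{y'|x'}k_1\qquad\text{and}\qquad Q_2=\mathbb E_{z|x}\mathbb E_{z'|x'}k_2 .$$

This is the mechanism of Theorem 3 in [1].

**Lemma 1** (One free step). *The following hold uniformly in the starting point $u$.*

*(a) For smooth $\phi$, we have $\mathbb E[\phi(x')-\phi(x)]=r_\sigma^2\mathcal A_\sigma\phi(u)+O(r_\sigma^3)$. The length of the step exceeds $Ar_\sigma$ with probability at most $Ce^{-cA}$.*

*(b) The adjoints in $L^2(\pi_x)$ satisfy $Q_\sigma^*1\le1+Cr^2$.*

*(c) After a step in Sensor 1, the density of $x'$ is at most $Cr^{-d}$. For fixed $A$, it is at least $c(A)r^{-d}$ where $\operatorname{dist}(x,x')\le Ar$.*

*Proof.* We drop the index $\sigma$ from $f$ and $D$. At small distance $R$, chordal and geodesic distances agree up to a factor $1+O(R^2)$, and $\pi(B_\sigma(u,R))=\kappa_Df(u)R^D(1+O(R^2))$. Writing $u'=\exp_u(r_\sigma w)$, the density of $w$ is therefore

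$$f e^{-\kappa_Df|w|^D}\Big[1+r_\sigma\langle\nabla\log f,w\rangle+O\big(r_\sigma^2(1+|w|)^C\big)\Big],\qquad f=f(u).\tag{8}$$

The leading term is an isotropic probability density with second moment $\Gamma(1+2/D)(\kappa_Df)^{-2/D}$. Taylor's formula gives the expansion in (a), and (3) gives the tail bound.

For (b), fix $u'$ and integrate $k_\sigma(u,u')$ over $u=\exp_{u'}(r_\sigma w)$. The integrand has the form (8) with $f=f(u')$, except that the first order term is multiplied by $1-\kappa_Df|w|^D$. This term is odd, so the integral is $1+O(r_\sigma^2)$. Averaging over the sensor-specific coordinate of $u'$ gives (b).

By (3), $k_1$ lies between $ne^{-C(\rho_1/r)^{D_1}}$ and $ne^{-c(\rho_1/r)^{D_1}}$. Integrating over $y'$ and using $nr^p=r^{-d}$ gives (c). □

The next lemma is proved in Appendix A.

**Lemma 2** (Returns of the free chain).

*(a) For $t>s$, $A\ge1$ and $\omega'\in\Omega$,*

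$$\mathbb P\big(\rho_{\sigma(t)}(\tilde\omega_t,\omega')\le Ar_{\sigma(t)}\mid\mathcal F_s\big)\le CA^{D_1}\gamma(t-s)/N .$$

*(b) Let $d=2$ and $\ell=2\lfloor r^{-1/4}\rfloor$. From any starting point, the expected number of pairs $s<t<\ell$ with $\operatorname{dist}(\tilde x_s,\tilde x_t)\le r$ is at least $c\ell\log\ell$.*

### 4.3 The hidden effective diffusion

**Lemma 3** (Agreement with the free chain). *Let $1\le k<n$. With probability at least $1-C\beta(k)$, the first $k$ steps of the orbit are free, and hence $\tau>k$.*

*If two points $\omega_0,\omega_0'$ with $x_0\ne x_0'$ are added to the sample, the first $k$ steps of their orbits can be coupled with two independent free chains. The coupling fails with probability at most $C\beta(k)+Ce^{-c\rho_1(\omega_0,\omega_0')/r}$.*

*Proof.* Let $\tilde B_t$ and $\tilde R_t$ be the balls and radii of the free chain, and put $\tilde B_{-1}=B_2(\omega_0,0)$. Then $\tilde\omega_t\in\tilde B_{t-1}\cap\tilde B_t$ for all $t\ge0$.

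Suppose that, among $\tilde B_{-1},\dots,\tilde B_k$, balls whose indices have the same parity are disjoint. Then for $t<k$, the ball $\tilde B_t$ contains no $\tilde\omega_s$ with $s<t$, and $\tilde\omega_{t+1}$ lies in no $\tilde B_s$ with $s<t$. By (6) and induction, the first $k$ steps are free.

Let $s<t$ have the same parity, with sensor $\sigma$. We condition on $\mathcal F_{s+1}$ and split according to the integer part $j$ of $\tilde R_t/r_\sigma$. Lemmas 1(a) and 2(a) give

$$\mathbb P(\tilde B_s\cap\tilde B_t\neq\emptyset)\le C\,\mathbb E\sum_{j\ge0}e^{-cj}\Big(\frac{\tilde R_s}{r_\sigma}+j+1\Big)^{D_1}\frac{\gamma(t-s-1)}N\le C\,\frac{\gamma(t-s-1)}N .$$

The sum over all pairs is at most $C\beta(k)$.

For two orbits, we explore one and then the other, using independent processes $\Pi_t,\Pi_t'$ and treating both starting points as visited. It suffices that, in addition, $\tilde B_s\cap\tilde B_t'=\emptyset$ for all $s,t\le k$ of the same parity.

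If $\max(s,t)\ge1$, we condition on the whole chain that carries the smaller index (either chain if $s=t$). The same computation bounds the probability of intersection by $C\gamma(\max(s,t))/N$, and these bounds sum to at most $C\beta(k)$. The pair $(0,0)$ contributes the exponential term. The pair $(-1,-1)$ contributes nothing, since $x_0\ne x_0'$. □

By direct computation from (4),

$$\beta(k)\le Ck/a_n\qquad\text{for }k\le a_n.\tag{9}$$

Moreover, $r^2\sqrt n=r^{(4-d-p)/2}$, $r^2N^{2/3}=r^{2-2p/3}$ and $r^2N=r^{2-p}$. Hence

$$r^2a_n\ \begin{cases}\to\infty,&p\ge3\text{ and }d+p\ge5,\\ =1,&(d,p)=(1,3),\text{ or }p=2\text{ and }d\ge3,\\ \to0,&p=1,\text{ or }p=2\text{ and }d\le2.\end{cases}\tag{10}$$

The *rescaled path* of an orbit is defined by $\xi_n(mr^2)=x_{2m}$ and geodesic interpolation. We equip paths with the topology of uniform convergence on bounded intervals.

**Theorem 4.** *In the model of Section 1.1, suppose that $p\ge3$ and $d+p\ge5$. Fix $\omega=(x,y,z)$.*

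*(a) The rescaled path of the orbit started at $\omega_0=\omega$ converges in law to $\mathbf P_x$.*

*(b) Let $\delta_n\to0$ with $\delta_n/r\to\infty$. The empirical distribution of the rescaled paths of all samples in $B_1(\omega,\delta_n)$ converges weakly to $\mathbf P_x$, in probability.*

*Proof.* By Lemma 1(a), $r^{-2}(Q_1Q_2\phi-\phi)\to\mathcal L\phi$ uniformly for smooth $\phi$. Here we use that $r_2=r$ if $p=q$, and $r_2=o(r)$ otherwise. By (P3), the rescaled free chain converges to $\mathbf P_x$ whenever $x_0\to x$. Fix $T>0$ and let $k=2\lceil Tr^{-2}\rceil$. By (9) and (10), $\beta(k)\to0$, so Lemma 3 gives (a).

For (b), let $B=B_1(\omega,\delta_n)$ and $\mu_n=n\pi(B)$, so that $\mu_n\to\infty$. Let $\Phi$ be a bounded continuous function of the path on $[0,T]$, and let $S$ be its sum over the samples in $B$.

Two independent points of law $\pi(\cdot\mid B)$ have distinct common variables, and by (3) they satisfy $\rho_1/r\to\infty$ in probability. By (P2) and Lemma 3,

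$$\frac{\mathbb ES}{\mu_n}\to\int\Phi\,d\mathbf P_x,\qquad \frac{\mathbb ES^2}{\mu_n^2}\to\Big(\int\Phi\,d\mathbf P_x\Big)^2,$$

since the diagonal terms of $S^2$ contribute $O(\mu_n)$. Thus $S/\mu_n$ converges in probability. The choice $\Phi=1$ shows that $\mu_n$ may be replaced by the number of samples in $B$. □

Part (b) concerns one data set and one deterministic map. The orbits of neighboring samples separate, and together they reproduce the law of the diffusion.

**Corollary 5.** *Under the assumptions of Theorem 4, fix $\theta>0$ and $\omega,\omega'\in\Omega$. Run Algorithm 1 with $m=\lfloor\theta r^{-2}\rfloor$ and $\delta=\delta_n$. Then, in probability,*

$$d_m(\omega,\omega')\to\|P_\theta(x,\cdot)-P_\theta(x',\cdot)\|_{M^{(\mathbf e)}},$$

*where $M^{(\mathbf e)}(x,x')=\mathbb E_{y|x}\mathbb E_{y'|x'}M(g(x,y),g(x',y'))$.*

*Proof.* In the free chain, $\tilde y_{2m}$ has conditional law $\pi_{y|x}$ given $\tilde x_{2m}$. We repeat the proof of Theorem 4(b), with $\Phi$ a continuous function of $(x_{2m},y_{2m})$. It shows that $v$ converges weakly, in probability, to the image under $g$ of $P_\theta(x,d\bar x)\,\pi_{y|x}(d\bar y|\bar x)$. The same holds for $v'$, and $M$ is continuous on the compact range of $g$. □

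The limit depends on the two states only through their common variables.

### 4.4 Encounters of the orbit with its past

To show that the threshold is sharp, we must follow the orbit after the coupling in Lemma 3 has failed.

Partition $\mathcal X$ into $O(r^{-d})$ cells of diameter at most $r$, such that a ball of radius $Ar$, $A\ge1$, meets at most $CA^d$ cells. For a cell $I$, put

$$L_t(I)=\#\{s<t:x_s\in I\},\qquad \Lambda_t=\frac1N\sum_IL_t(I)^2 .$$

The inequality $2ab\le a^2+b^2$ gives

$$\#\{(s,s'):s,s'<t,\ \operatorname{dist}(x_s,x_{s'})\le Ar\}\le CA^dN\Lambda_t .\tag{11}$$

Let $\zeta$ be the minimum of $\tau$ and the first $t$ with $\Lambda_t>\lambda$. Since $\sqrt{N\Lambda_t}$ grows by at most one in each step,

$$\Lambda_{\zeta+3}\le2\lambda,\qquad \max_IL_{\zeta+3}(I)\le\sqrt{2\lambda N},\qquad \zeta+3\le2\lambda N\le n.\tag{12}$$

A time $t$ is *clean* if $\rho_{\sigma(t)}(\omega_t,\omega_s)>4\lambda r_{\sigma(t)}$ for all $s<t$. Time $0$ is clean, and the sample at a clean time is new. A time $t$ is a *collision* if $\Pi_t$ has a point in

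$$U_t=B_{\sigma(t)}(\omega_t,\lambda r_{\sigma(t)})\cap\bigcup_{s\le t}B_{\sigma(t+1)}(\omega_s,4\lambda r_{\sigma(t+1)}).$$

By (3),

$$n\pi(U_t)\le\frac{\lambda^C}N\,\#\{s\le t:\operatorname{dist}(x_s,x_t)\le C\lambda r\}.$$

Let $J$ be the number of collisions at times $t\le\zeta+2$. Using (11) and (12), we obtain

$$n\pi(U_t)\le\lambda^CN^{-1/2}\quad\text{for }t\le\zeta+2,\qquad\qquad \mathbb EJ\le\lambda^C .\tag{13}$$

Two observations follow from (6).

**(O1)** If $t$ is not a collision and $\omega_{t+1}$ is new, then $t+1$ is clean.

**(O2)** If $t$ is clean and is not a collision, then step $t$ is free and $t+1$ is clean. Indeed, the nearest point of $\Pi_t$ is closer than every earlier sample. It avoids the explored balls of Sensor $\sigma(t)$ because $t$ is clean, and those of the other sensor because there is no collision.

We call the step from a clean time $s$ a *link*. Link $s$ is *intact* at time $t>s$ if $\omega_s$ and $\omega_{s+1}$ are the only samples visited by time $t$ in $B_{\sigma(s)}(\omega_s,3\lambda r_{\sigma(s)})$. Otherwise it is *broken*. A time $t\ge1$ is *irregular* if $\omega_t$ is new and at least one of $t-1,t$ is not clean.

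**(O3)** Up to time $\zeta+3$, there are at most $2J$ irregular times and at most $CJ$ broken links.

To see this, note that an unclean irregular time follows a collision, by (O1). A clean irregular time follows a maximal run of unclean times, and each such run follows a collision, by (O2). This proves the first bound.

Link $s$ is intact at time $s+1$, and only a new sample $\omega_t$ with $t\ge s+2$ can break it. If $t-1$ and $t$ are both clean, one of them has the parity of $s$, and so $\rho_{\sigma(s)}(\omega_t,\omega_s)>3\lambda r_{\sigma(s)}$. Hence links break only at irregular times. The starting points of the links in Sensor $\sigma$ are $4\lambda r_\sigma$-separated, so by (3) one sample breaks at most $C$ links. This proves (O3).

**Lemma 6** (Encounters are short). *The expected number of times $t<\zeta$ that are unclean, or at which the step is not free, is at most $\lambda^C$.*

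*Proof.* By (O2) and (13), it suffices to count the unclean times. At most $J$ of them carry a new sample.

At any other unclean time $t<\zeta$, the sample $\omega_t$ was first visited at some time $s+1<t$. Since $t<\tau$, we have $\sigma(t)=\sigma(s)$, and different times $t$ give different values of $s$. We call $t$ a *retracing* if step $s$ is a link that is intact at time $t$. Otherwise $s=-1$, or $s+1$ is irregular, or link $s$ is broken. By (O3), at most $C(J+1)$ unclean times are not retracings.

At a retracing, $\omega_{t+1}$ is either new or equal to $\omega_s$. Therefore, consecutive retracings follow consecutive links $s,s-1,s-2,\dots$ backwards.

Call link $s$ *wide* if $R_s\ge r_{\sigma(s)}$. Given $\mathcal F_s$, a link is wide with probability at least $c$, since it suffices that $\Pi_s$ have no point within $r_{\sigma(s)}$ of $\omega_s$.

Suppose that a wide link $s$ is retraced at time $t$. The ball $B_{\sigma(s)}(\omega_t,r_{\sigma(s)})$ is centered on the boundary of $B_s$, so it has measure at least $c/n$ outside $B_s$. It meets no other explored ball of this sensor, because the link is intact and $t<\tau$. By (13), the explored balls of the other sensor cover only $o(1/n)$ of it. Thus, given $\mathcal F_t$, the sample $\omega_{t+1}$ is new with probability at least $c$.

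A union bound now shows that, except with probability $2n(1-c)^\lambda$, both of the following hold:

- every $\lambda$ consecutive links include a wide one;
- among every $\lambda$ successive retracings of wide links, one leads to a new sample.

On this event, a maximal run of retracings has length at most $C\lambda^2$. Each such run follows a collision or an unclean time that is not a retracing. The number of unclean times is then at most $C\lambda^2(J+1)$, and (12) and (13) complete the proof. □

Intuitively, an orbit that meets its past without closing soon resumes its free motion.

### 4.5 The closing time

The next lemma is a birthday bound: the orbit closes by the time it has accumulated order $N$ pairs of visits to a common cell.

**Lemma 7.** *Uniformly in $\omega_0$, we have $\mathbb E\Lambda_\zeta\le C$. In particular, $\mathbb P(\zeta<\tau)\le C/\lambda$.*

*Proof.* **Step 1: capture by one link.** Fix a constant $A$. Let $t\le\zeta+2$ be even and clean. Let $s<t$ be an even link, intact at time $t$, with $R_s\le r$ and $\operatorname{dist}(x_s,x_t)\le Ar$. We claim that

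$$\mathbb P(\omega_{t+3}=\omega_{s+1}\mid\mathcal F_t)\ge c(A)/N.\tag{14}$$

Extend the geodesic of $\mathcal M_1$ from $\omega_s$ to $\omega_{s+1}$ by a further length $2r$. Around its endpoint, choose a product $V=V_x\times V_y$ of balls of radius $cr$. For small $c$, every $u\in V$ satisfies

$$r<\rho_1(u,\omega_{s+1})\le3r,\qquad \rho_1(u,\omega_{s+1})<\rho_1(u,\omega_s).$$

The last inequality holds because the chord from $\omega_{s+1}$ to $u$ makes an acute angle with the chord from $\omega_s$ to $\omega_{s+1}$.

Explored balls of Sensor 1 centered at $\omega_s$ or $\omega_{s+1}$ have radius at most $r$. All the others, including $B_t$, are centered more than $3\lambda r$ from $\omega_s$. Hence $V$ meets none of these balls. We now prescribe three steps.

1. By Lemma 1(c), (13) and (O2), with probability at least $c(A)$, time $t+1$ is clean and $x_{t+1}$ lies in the ball concentric with $V_x$ of half its radius. Link $s$ is then still intact.
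2. With conditional probability at least $cr^p=c/N$, the nearest point of $\Pi_{t+1}$ lies within a small multiple of $r_2$ of $\omega_{t+1}$ and has its $y$ coordinate in $V_y$. Its $(x,y)$ coordinates are then in $V$. Since $t+1$ is clean, this point avoids $E_{t+1}$ and equals $\omega_{t+2}$.
3. With conditional probability at least $c$, the process $\Pi_{t+2}$ has no point within $3r$ of $\omega_{t+2}$. Then $\omega_{t+3}=\omega_{s+1}$.

This proves (14).

**Step 2: counting opportunities for capture.** Call an even time $s$ *good* if $s,s+1,s+2$ are clean, $R_s\le r_1$ and $R_{s+1}\le r_2$. Let $H$ be the number of pairs of good times $s\le s'\le\zeta$ with $\operatorname{dist}(x_s,x_{s'})\le A_0r$, where $A_0$ is a large constant. Let $H'$ count those pairs for which link $s$ is intact at time $s'+2$.

We apply (14) at $t=s'+2$. For fixed $t$, the events in (14) are disjoint for different $s$, and each implies $t<\tau\le t+3$. Therefore

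$$\frac cN\,\mathbb EH'\le\sum_{t\text{ even}}\mathbb P(t<\tau\le t+3)\le2 .$$

By (O3) and (12), $H-H'\le CJ\sqrt{\lambda N}$. By (13), it follows that $\mathbb EH\le CN$.

**Step 3: from good times to all times.** Call $t$ *successful* if $t,\dots,t+3$ are clean and $R_j\le r_{\sigma(j)}$ for $j=t,t+1,t+2$. By (O2) and (13), a clean time $t<\zeta$ is successful with conditional probability $\alpha_t\ge c$, given $\mathcal F_t$.

Let $G(I)$ and $L'(I)$ count, respectively, the successful and the clean times $t<\zeta$ with $x_t\in I$. If $t$ is successful, then $t$ or $t+1$ is good, and $\operatorname{dist}(x_t,x_{t+1})\le Cr$. Thus, for $A_0$ large enough, $\sum_IG(I)^2\le8H$. Put

$$W(I)=\sum_{t<\zeta\text{ clean},\ x_t\in I}\big(\mathbf 1_{\{t\text{ successful}\}}-\alpha_t\big).$$

Terms whose indices differ by at least three are orthogonal, and each term has conditional variance at most $\alpha_t$. Hence

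$$\mathbb EW(I)^2\le5\,\mathbb EG(I)\le5\,\mathbb EG(I)^2 .$$

Since $cL'(I)\le G(I)-W(I)$, we obtain $\mathbb E\sum_IL'(I)^2\le C\,\mathbb EH\le CN$.

Finally, by (12), $N\Lambda_\zeta-\sum_IL'(I)^2$ is at most $2\sqrt{2\lambda N}$ times the number of unclean times before $\zeta$. By Lemma 6, its expectation is $o(N)$. This proves the first assertion. The second follows from Markov's inequality, since $\zeta<\tau$ implies $\Lambda_\zeta>\lambda$. □

**Theorem 8.** *In the model of Section 1.1, the closing time is of order $a_n$, defined in (4). That is, for every $\eta>0$ there is $A$ such that, for all large $n$ and all $\omega_0$,*

$$\mathbb P(a_n/A\le\tau\le Aa_n)\ge1-\eta .$$

*Proof.* The lower bound follows from Lemma 3 and (9).

For the upper bound, we first estimate the displacement. Embed $\mathcal X$ smoothly in a Euclidean space, and let $\hat x_{t+1}$ be the common variable of the point of $\Pi_t$ nearest to $\omega_t$. By Lemma 1(a), the conditional mean and second moment of $\hat x_{t+1}-x_t$ are both $O(r^2)$. Moreover, $x_{t+1}=\hat x_{t+1}$ at free steps, and the two differ by at most $C\lambda r$ at other steps. Doob's inequality and Lemma 6 give

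$$\mathbb E\max_{t\le\min(k,\zeta)}\operatorname{dist}(x_t,x_0)\le C(r\sqrt k+r^2k)+\lambda^Cr.\tag{15}$$

Let $k=\lfloor Aa_n\rfloor$, with $A\ge2$. We show that on $\{\zeta>k\}$ we have $\Lambda_k\ge c\sqrt A$, except with probability $C/A+o(1)$. Since $\Lambda_t$ is increasing, Lemma 7 then gives $\mathbb P(\tau>k)\le C/\sqrt A+o(1)$.

*The cases $a_n=\sqrt n$ and $a_n=N$.* We always have $\Lambda_k\ge k/N$. There are $O(r^{-d})$ cells, so the Cauchy–Schwarz inequality also gives $\Lambda_k\ge ck^2/n$. In both cases, $\Lambda_k\ge cA$.

*The case $d=1$ and $a_n=N^{2/3}<\sqrt n$.* Here $p\le2$ and $r^2k\to0$. By (15), except with probability $C/A$, the orbit visits at most $A\sqrt k$ cells by time $\min(k,\zeta)$. Then, on $\{\zeta>k\}$,

$$\Lambda_k\ge\frac{k^{3/2}}{AN}\ge c\sqrt A .$$

*The case $d=2$ and $a_n=N/\log N$.* Take $\lfloor k/\ell\rfloor$ consecutive blocks of time of length $\ell$, with $\ell$ as in Lemma 2(b). In block $j$, run a free chain from $\omega_{j\ell}$ using the same processes $\Pi_t$. Let $T_j\le\ell^2$ be its number of pairs of times with common variables within distance $r$.

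By Lemma 2(b), $\mathbb E[T_j\mid\mathcal F_{j\ell}]\ge c\ell\log\ell$. The sum of the conditionally centered $T_j$ has variance at most $k\ell^3$, which is $o(k^2)$ because $N\ge r^{-1}$. Hence $\sum_jT_j\ge ck\log N$ with probability $1-o(1)$.

By Lemma 6, on $\{\zeta>k\}$ and except with probability $o(1)$, the orbit agrees with these free chains in all but $\lambda^C$ blocks. By (11),

$$CN\Lambda_k\ge ck\log N-\lambda^C\ell^2 ,$$

and so $\Lambda_k\ge cA$. □

**Corollary 9.** *In the model of Section 1.1, fix $\omega_0$. The rescaled path $\xi_n$ converges in law to $\mathbf P_{x_0}$ if and only if $p\ge3$ and $d+p\ge5$. In the other dimensions, the following hold.*

*(a) If $(d,p)=(1,3)$, or if $p=2$ and $d\ge3$, then $r^2\tau$ is tight in $(0,\infty)$.*

*(b) If $p=1$, or if $p=2$ and $d\le2$, then $\sup_t\operatorname{dist}(x_t,x_0)=O(r\sqrt{a_n})$ in probability, and $r\sqrt{a_n}\to0$.*

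*Proof.* Sufficiency is Theorem 4. Part (a) follows from Theorem 8 and (10). The whole orbit is visited by time $\tau$, so (b) follows from Theorem 8, Lemma 7, (10) and (15). In case (b), the limit of $\xi_n$ is a constant path.

It remains to exclude convergence to $\mathbf P_{x_0}$ in case (a). For a large fixed $A$, with probability at least $1/2$, the path $\xi_n$ is periodic after time $A$, with period at most $A$. Then the sets $\xi_n([jA,(j+1)A])$, $j\ge1$, all coincide. This is a closed condition on paths.

Under $\mathbf P_{x_0}$, almost surely none of these sets is a point. On the other hand, their diameters have infimum zero, because the diffusion stays in any given small ball around its starting point for time $A$ with uniformly positive probability. The closed condition therefore has $\mathbf P_{x_0}$-probability zero, which rules out weak convergence. □

## 5 Implementation

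Once the nearest neighbors have been found, $F$ is an array of one integer per sample. Repeated squaring computes $F^m$ in $O(n\log m)$ operations.

Theorem 4, Corollary 5 and Corollary 9(b) also hold for exactly $n$ independent samples. To see this, couple such a sample with $\mathcal P$ so that the smaller set is obtained from the larger by deleting points at random. The number deleted is $O(\sqrt n)$ in probability. An orbit in the larger set is unchanged for as long as it avoids the deleted points. Thus its first $k$ steps are unchanged with probability $1-o(1)$ whenever $k=o(\sqrt n)$. It remains to note that $r^{-2}=o(\sqrt n)$ in Theorem 4, and that $a_n=o(\sqrt n)$ in Corollary 9(b).

## 6 Examples

Suppose that the hidden variables are independent and uniform on flat tori of unit volume, and that the sensors are isometric embeddings. Then (7) becomes

$$\mathcal L=\big(1+\mathbf 1_{\{p=q\}}\big)\frac{\Gamma(1+2/D_1)}{2D_1\kappa_{D_1}^{2/D_1}}\,\Delta_{\mathcal X},$$

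so the limit in Theorem 4 is Brownian motion on the common torus.

The table gives the order of the closing time in low dimensions. The letters D, C and T mark the diffusive regime of Theorem 4, the critical regime of Corollary 9(a), and the trapped regime of Corollary 9(b).

| | $p=1$ | $p=2$ | $p=3$ | $p=4$ |
|---|---|---|---|---|
| $d=1$ | $n^{1/3}$, T | $n^{4/9}$, T | $n^{1/2}$, C | $n^{1/2}$, D |
| $d=2$ | $n^{1/3}/\log n$, T | $n^{1/2}/\log n$, T | $n^{1/2}$, D | $n^{1/2}$, D |
| $d=3$ | $n^{1/4}$, T | $n^{2/5}$, C | $n^{1/2}$, D | $n^{1/2}$, D |
| $d=4$ | $n^{1/5}$, T | $n^{1/3}$, C | $n^{3/7}$, D | $n^{1/2}$, D |

The smaller dimension $q$ does not affect the table. The case $d=p=2$ misses the diffusive time scale by one logarithm.

## 7 Conclusions

At zero bandwidth and with zero diagonals, alternating-diffusion is a deterministic map on the samples. In the smooth model of Section 1.1, we have found the order of its closing time in all dimensions. Its rescaled orbits converge to the effective diffusion on the common manifold exactly when $p\ge3$ and $d+p\ge5$.

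The results are asymptotic, and we report no numerical experiments. We have not identified the limit law of $\tau/a_n$, or the limiting process in the critical dimensions. Our proofs use smoothness, and do not cover the general bilipschitz sensors allowed in [1].

## A Return probabilities of the free chain

*Proof of Lemma 2(a).* We use Nash's method [15]. Norms are taken with respect to $\pi_x$, and

$$\mathcal E(\phi)=r^{-d}\iint_{\operatorname{dist}(x,x')\le r}(\phi(x)-\phi(x'))^2\,d\pi_x\,d\pi_x .$$

For real $1\le j\le cr^{-2}$,

$$\|\phi\|_2^2\le Cj\,\mathcal E(\phi)+C(jr^2)^{-d/2}\|\phi\|_1^2.\tag{16}$$

Indeed, on $\mathbb R^d$ the Fourier symbol of $\mathcal E$ at frequency $\chi$ is at least $c\min(1,r^2|\chi|^2)$. Splitting Plancherel's integral at $|\chi|=(jr^2)^{-1/2}$ gives (16) there. On $\mathcal X$, a partition of unity adds a term $Cjr^2\|\phi\|_2^2$, which is absorbed in the left side.

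Let $(S_1,S_2)$ be either $(Q_1,Q_2)$ or $(Q_1^*,Q_2^*)$. By Lemma 1(b), these operators have norm at most $1+Cr^2$ on $L^1$, $L^2$ and $L^\infty$. We integrate the identity

$$(S_1\phi)^2=(S_11)\,S_1(\phi^2)-\tfrac12\iint S_1(\cdot,x')S_1(\cdot,x'')(\phi(x')-\phi(x''))^2\,d\pi_x\,d\pi_x$$

and use the lower bound in Lemma 1(c). This gives

$$\|S_2S_1\phi\|_2^2\le(1+Cr^2)\|\phi\|_2^2-c\,\mathcal E(\phi).$$

Let $\|\phi\|_1=1$ and $v_m=r^d\|(S_2S_1)^m\phi\|_2^2$, for $1\le m\le r^{-2}$. In this range the $L^1$ norms of the iterates are bounded, and $v_m\le C$ by Lemma 1(c). By (16),

$$v_{m+1}\le(1-c/j)v_m+Cj^{-1-d/2},\qquad 1\le j\le c'r^{-2}.$$

Take $j=\epsilon m$ for $m\ge1/\epsilon$, where $\epsilon\le c'$ and $c/\epsilon\ge1+d/2$. Induction gives $v_m\le Cm^{-d/2}$.

By duality, the kernel of $(Q_1Q_2)^mQ_1(Q_2Q_1)^m$ is therefore at most $C(mr^2)^{-d/2}$. Further factors on the left do not increase this bound. One further factor on the right multiplies it by at most $C$.

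Hence, for $t-s\ge10$, the conditional density of $\tilde x_t$ is at most $Cr^{-d}\gamma(t-s)$. The sensor-specific coordinate seen by Sensor $\sigma(t)$ is drawn afresh, and the target ball has measure at most $CA^{D_1}/n$. Since $r^{-d}/n=1/N$, the claim follows.

For $t-s<10$, we condition on $\mathcal F_{t-1}$. If $t$ is even, the fresh coordinate $\tilde y_t$ gives the bound $C(Ar)^p=CA^p/N$. If $t$ is odd, Lemma 1(c) and the fresh coordinate $\tilde z_t$ give $Cr^{-d}(Ar_2)^{D_2}=CA^{D_2}/N$. □

*Proof of Lemma 2(b).* We use normal coordinates on $\mathcal X$ at $x_0$. They identify the tangent spaces of $\mathcal M_1$ with $\mathbb R^2\times T_y\mathcal Y$, and likewise for $\mathcal M_2$. During $\ell$ steps, the chain stays within $C\lambda\ell r$ of $x_0$.

For $t\ge1$, a step of $\tilde x_t$ is generated by drawing the sensor-specific coordinate and then the vector $w$ of (8). The law of this pair is within $C\lambda\ell r$, in total variation, of the law obtained by setting $x=x_0$ and keeping only the leading term of (8). The latter law is symmetric under $w\mapsto-w$. The increment of $\tilde x_t$ is $r_{\sigma(t)}$ times the $\mathbb R^2$ component of $w$, up to an error $O(\lambda^2r^2)$.

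Thus, except with probability $C\lambda\ell^2r=o(1/\ell)$, the increments can be coupled with independent symmetric vectors, with total error $o(r)$. These vectors have variance $O(r^2)$, and their laws depend only on the parity of $t$.

A sum of $4j$ consecutive vectors has the law of $S-S'$, where $S$ and $S'$ are independent sums of $2j$ consecutive vectors. Tile the plane by squares $I$ of side $r/4$. By Chebyshev's inequality, $O(j)$ squares carry half of the law of $S$. By the Cauchy–Schwarz inequality,

$$\mathbb P(|S-S'|\le r/2)\ge\sum_I\mathbb P(S\in I)^2\ge c/j .$$

Hence $\mathbb P(\operatorname{dist}(\tilde x_s,\tilde x_{s+4j})\le r)\ge c/j$ for $1\le s<s+4j<\ell$. Summing over $s$ and $j$ completes the proof. □
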